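# Geometric branch-and-bound solves $k$-means exactly in $\tilde O(s^{kd/4})$ expected iterations for i.i.d. demand points with bounded support

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the big cube small cube method with the d.c. bounding operation for locating $k$ facilities among $s$ demand points in $\mathbb R^d$, where $k$ and $d$ are fixed. For exact solutions, the worst-case theory gives $O(s^{kd})$ iterations, which is no better than enumeration. We prove that the expected number of iterations for the $k$-means problem is $\tilde O(s^{kd/4})$ if the demand points are independent samples from any fixed distribution with bounded support and at least $k$ support points. No separation, smoothness or non-degeneracy is assumed. For the multisource Weber problem with $d\ge2$ and a bounded density of bounded support, the same number of iterations leaves polylogarithmically many convex problems in expectation. If the expected objective is twice continuously differentiable near its minimizers, with Hessians of corank at most $\nu$ there, the bound improves to $\tilde O(s^{\nu/4})$. This exponent is exact if the minimizers also contain a manifold of dimension $\nu$.

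## 1 Introduction

Non-convex location problems with few variables are commonly solved by geometric branch-and-bound methods. These go back to Hansen et al. (1985) and Plastria (1992), and were extended to several facilities by the ***big cube small cube*** method of Schöbel and Scholz (2010b).

Schöbel and Scholz (2010a) introduced the rate of convergence of a bounding operation. They showed that rate $p$ with constant $C$ leads to $O((C/\varepsilon)^{n/p})$ iterations for $n$ variables and accuracy $\varepsilon$. Their random test instances, however, needed about a hundred iterations for $\varepsilon=10^{-12}$. The analysis of the cluster problem by Du and Kearfott (1994) and Wechsung et al. (2014) explains such behaviour near a non-degenerate minimizer, but its constants depend on the instance. It does not say how the effort grows with the number $s$ of demand points.

We answer this question for two basic multifacility problems, the ***$k$-means problem*** and the ***multisource Weber problem***, also known as $k$-median. Both have $n=kd$ variables and are natural d.c. programs, see Chen et al. (1998). Exact algorithms with a guaranteed running time enumerate allocations. For $k$-means this takes time $O(s^{kd+1})$ by Inaba et al. (1994), or $O(s^{(d+1)(k-1)-1})$ by the method of Onn and Schulman (2001). A recent preprint (arXiv:2612.26377) gives faster worst-case algorithms in the plane and hardness results beyond it. For random data, exact recovery by convex relaxations is known for well-separated clusters, see Awasthi et al. (2015). We are not aware of an earlier guarantee of the kind below for general distributions.

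Our main result is that, for independent and identically distributed demand points in a cube, the expected number of iterations is at most $s^{kd/4}$ up to logarithmic factors. For $k$-means, the distribution only needs $k$ support points. For the multisource Weber problem we need $d\geq 2$ and a bounded density. The result has the following consequences.

- The $k$-means problem is solved exactly in expected time $\tilde O(s^{kd/4+1})$. This is below both enumeration bounds for all $k\ge2$ and $d\ge3$.
- The number $s^{kd/4}$ is what the worst-case theory requires for the accuracy $\varepsilon=\sqrt s$, which is the size of the sampling error. Within this bound, all further accuracy costs only logarithmic factors.
- The expected number of optimal allocations is polylogarithmic in $s$, even if the expected objective has a continuum of minimizers.

The proof uses the concave kinks which the demand points cause in the objective. Suppose that $x$ is almost optimal. If a few demand points close to the Voronoi boundaries of $x$ are drawn anew, their kinks disappear. After a linear correction, $x$ can then be recovered approximately by minimization. The new sample is statistically hard to distinguish from an ordinary one, so only few points $x$ can be almost optimal.

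Bounding near-optimal solutions through random perturbations is the idea of the isolation lemma of Mulmuley et al. (1987) and of Beier and Vöcking (2006). Reconstruction from a little side information appears in Moitra and O'Donnell (2012). Those papers perturb linear objectives, whereas here the only randomness is the sample itself. Rakhlin and Caponnetto (2006) studied the stability of $k$-means under changes of the sample. The role of the mass near Voronoi boundaries is familiar from Graf and Luschgy (2000) and Levrard (2015).

Sect. 2 fixes the notation and Sect. 3 states the algorithm. In Sect. 4 we describe the boxes which cannot be discarded, and in Sect. 5 we count them. Sect. 6 contains the main theorem. Sect. 7 discusses the exponent, and Sect. 8 concludes.

## 2 Notations and basic concepts

Throughout, $k\ge2$ and $d\ge1$ are fixed, $n=kd$, $X=[0,1]^n$, and all norms are Euclidean. A box $Y$ has diameter $\delta(Y)$ and center $c(Y)$.

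**Notation 1** Let $q\in\{1,2\}$ and $\varphi(a,u)=\|a-u\|^q$. For facilities $x=(x_1,\dots,x_k)\in\mathbb R^n$ and demand points $a_1,\dots,a_s\in[0,1]^d$ put

$$\ell(a,x)=\min_{j}\varphi(a,x_j),\qquad f(x)=\sum_{i=1}^s\ell(a_i,x).$$

The case $q=2$ is the $k$-means problem, and $q=1$ is the multisource Weber problem. Let $j_x(a)$ be the index of the facility nearest to $a$, with ties broken towards the smallest index. The map $i\mapsto j_x(a_i)$ is the ***allocation*** induced by $x$.

Projection onto the cube does not increase any distance to a demand point. Hence the minimum $f^*$ of $f$ on $X$ is also its minimum on $\mathbb R^n$.

**Assumption A** We have $s\ge3$, and $a_1,\dots,a_s$ are independent with a common distribution $\mu$ on $[0,1]^d$ whose support has at least $k$ points. If $q=1$, then $d\ge2$ and $\mu$ has a density bounded by $M$. If $q=2$, we put $M=1$.

Let $F(x)=\mathbb E\,\ell(a,x)$ for $a\sim\mu$, and let $F^*$ be its minimum. Let $F^*+\sigma$ be the corresponding minimum for $k-1$ facilities. Then $\sigma>0$, since $k-1$ facilities miss a point of the support, and a further facility at that point lowers the cost.

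**Notation 2** Put

$$L=(2+M+1/\sigma)\log s .$$

We write $\alpha\preceq\beta$ if $\alpha\le L^c\beta$ with $c$ depending only on $k$ and $d$. An event is ***negligible*** if its probability is at most $C\exp(-c\log^2s)$, with $C,c>0$ depending only on $k$ and $d$. The notation $\tilde O$ hides powers of $\log s$ and constants depending on $k$, $d$ and $\mu$.

A union of $s^{O(1)}$ negligible events is negligible. We use the following form of Chernoff's inequality. If $S$ is a sum of independent random variables with values in $[0,b]$, then each of

$$S\le2\,\mathbb ES+b\log^2s,\qquad S\ge\tfrac12\mathbb ES-b\log^2s \tag{1}$$

fails with probability at most $\exp(-\log^2s)$.

Let $\nabla\varphi$ be the gradient in the second argument, with $\nabla\varphi(a,a)=0$, and put

$$R(a;u,v)=\varphi(a,v)-\varphi(a,u)-\langle\nabla\varphi(a,u),v-u\rangle\ge0 .$$

For $q=2$ we have $R=\|v-u\|^2$. For $q=1$ we have

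$$\frac{\|v-u\|^2\operatorname{dist}(a,\overline{uv})^2}{2d^{3/2}}\le R(a;u,v)\le\min\Big\{2\|v-u\|,\ \frac{\|v-u\|^2}{2\|u-a\|}\Big\}. \tag{2}$$

Here $\overline{uv}$ is the line through $u\neq v$, and the lower bound requires $a,u,v\in[0,1]^d$. The upper bounds follow from the triangle inequality and from $t\le(t^2+t_0^2)/(2t_0)$. For the lower bound, let $w$ be the component of $v-u$ orthogonal to $u-a$. Then $R\ge\|w\|^2/(2\|v-a\|)$ and $\|w\|\,\|u-a\|=\|v-u\|\operatorname{dist}(a,\overline{uv})$.

**Definition 3** Let $x,y\in\mathbb R^n$ and $j=j_x(a)$. Let $G_x(a)\in\mathbb R^n$ have $\nabla\varphi(a,x_j)$ in block $j$ and zeros elsewhere, and put

$$R_x(a,y)=R(a;x_j,y_j),\qquad B_x(a,y)=\varphi(a,y_j)-\ell(a,y)\ge0 .$$

The ***margin*** $m_x(a)$ is the second smallest of the distances $\|a-x_1\|,\dots,\|a-x_k\|$ minus the smallest. We write

$$S(x,\rho)=\{a:m_x(a)\le\rho\},\qquad \Gamma(x)=\sum_{i=1}^sG_x(a_i).$$

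Thus $B_x(a,y)$ is the saving obtained by reallocating $a$ at $y$. By definition,

$$\ell(a,y)-\ell(a,x)=\langle G_x(a),y-x\rangle+R_x(a,y)-B_x(a,y). \tag{3}$$

For $x,y\in X$ and $a\in[0,1]^d$ we also have

$$\|G_x(a)\|\le2\sqrt d,\qquad B_x(a,y)\le4\sqrt d\,\|y-x\|. \tag{4}$$

If $m_x(a)>2\|y-x\|$, then $j_y(a)=j_x(a)$ and $B_x(a,y)=0$.

## 3 The algorithm

We have $f=g-h$ with the convex functions

$$g(x)=\sum_i\sum_j\varphi(a_i,x_j),\qquad h(x)=\sum_i\max_j\sum_{j'\ne j}\varphi(a_i,x_{j'}).$$

For a box $Y$ with center $c$, linearizing $g$ at $c$ gives the concave minorant

$$\psi_Y(x)=f(x)-\sum_i\sum_jR(a_i;c_j,x_j). \tag{5}$$

The ***d.c. bounding operation*** takes a vertex $P(Y)$ of $Y$ minimizing $\psi_Y$ and sets $LB(Y)=\psi_Y(P(Y))$. This is the minimum of $\psi_Y$ on $Y$, and computing it takes $O(s)$ operations.

We use the prototype algorithm of Schöbel and Scholz (2010a) with one change. Instead of prescribing an accuracy, we stop splitting at diameter about $1/s$ and then read off the allocations.

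---

**(1)** Set $\mathcal L=\{X\}$ and $UB=f(P(X))$.

**(2)** While $\mathcal L$ contains boxes of diameter at least $2/s$, select one with the least lower bound among them. Replace it by its $2^n$ congruent subboxes. Update $UB$ with the values $f(P(Y))$ of the new boxes, and delete all boxes with $LB(Y)>UB$.

**(3)** List all allocations induced by points of the boxes in $\mathcal L$.

---

An ***iteration*** is one split. All boxes have diameters $\delta=2^{-l}\sqrt n\ge1/s$, so there are $O(\log s)$ levels and $O(s^n)$ possible boxes. We write $\mathcal C_\delta$ for the set of centers of all possible boxes of diameter $\delta$.

A box containing a minimizer is never deleted. Hence the list contains the allocation induced by every minimizer. Solving the $k$ single-facility problems of each listed allocation and keeping the best result therefore solves the problem.

## 4 The rate of convergence on typical samples

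Let $N(S)$ be the number of indices $i$ with $a_i\in S$.

**Lemma 1** *Outside a negligible event, the following statements hold.*

*(a) $|f(x)-sF(x)|\preceq\sqrt s$ for all $x\in X$.*

*(b) $N(S)\preceq s\mu(S)+1$ and $s\mu(S)\preceq N(S)+1$ for all balls $S$, all slabs $S$ between parallel hyperplanes, and all sets $S=S(x,\rho)$.*

*Proof* For (a), apply Hoeffding's inequality on a grid of mesh $1/s$ and use that $\ell(a,\cdot)$ is Lipschitz on $X$.

The sets in (b) are semialgebraic of bounded complexity, so they form a class of bounded VC dimension. For such a class, the relative Vapnik–Chervonenkis inequalities state that $N(S)\le2s\mu(S)+\lambda$ and $s\mu(S)\le2N(S)+\lambda$ hold for all $S$ with probability at least $1-s^{O(1)}e^{-c\lambda}$, see Boucheron et al. (2005, Sect. 5). Take $\lambda=\log^2s$. $\square$

We call a sample ***typical*** if it satisfies (a) and (b).

**Lemma 2** *Let the sample be typical and $u\in[0,1]^d$.*

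*(a) If $D\ge1/s$ and $\|v-u\|\le D$, then $\sum_iR(a_i;u,v)\preceq sD^2$.*

*(b) Suppose that $s$ exceeds a suitable fixed power of $L$. If $v\in[0,1]^d$ and $J$ is a set of at least $\sigma s/(2d)$ indices, then $\sum_{i\in J}R(a_i;u,v)\succeq s\|v-u\|^2$.*

*Proof* Both claims are clear for $q=2$, so let $q=1$. A ball of radius $\rho\ge1/s$ contains $\preceq s\rho$ demand points. By (2), the ball of radius $D$ around $u$ and each of the $O(\log s)$ dyadic annuli around that ball contribute $\preceq sD^2$. This proves (a).

The points within distance $\eta$ of $\overline{uv}$ lie in a slab of width $2\eta$, which contains $\preceq s\eta+1$ demand points. If $1/\eta$ is a suitable power of $L$, this number is at most $|J|/2$. The lower bound in (2) now gives (b). $\square$

By (5) and Lemma 2(a), all boxes of the algorithm satisfy

$$f(P(Y))-LB(Y)\preceq s\,\delta(Y)^2 \tag{6}$$

on a typical sample. So the bounding operation has rate two on the relevant scales, even for $q=1$, where $g$ is not differentiable.

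**Lemma 3** *There is a constant $c_0$ such that, on a typical sample, the center $x$ of every box of diameter $\delta$ which is split or remains in Step (3) satisfies*

$$f(x)\le f^*+L^{c_0}s\delta^2. \tag{7}$$

*Proof* Consider the moment at which the box $Y$ is selected or Step (2) ends. Let $Y^*\in\mathcal L$ contain a minimizer. If $Y^*$ can still be split, then $LB(Y)\le LB(Y^*)\le f^*$. Otherwise $LB(Y)\le UB\le f(P(Y^*))$, and $f(P(Y^*))-f^*\preceq1/s$ by (6). In both cases (6) shows that $P=P(Y)$ satisfies $f(P)-f^*\preceq s\delta^2$.

Now expand $f$ at $P$ by (3), once for $y=x$ and once for $y=2P-x$. The linear terms cancel, so Lemma 2(a) gives

$$f(x)+f(2P-x)-2f(P)\preceq s\delta^2 .$$

Since $f(2P-x)\ge f^*$, the claim follows. $\square$

We call $x\in\mathcal C_\delta$ ***critical*** if it satisfies (7).

**Lemma 4** *If $A$ is a sufficiently large fixed power of $L$, the following holds. Let the sample be typical, let $1/s\le\delta\le1/A$, and let $x\in\mathcal C_\delta$ be critical. Then*

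*(a) $\|x_j-x_{j'}\|\ge1/A$ for $j\ne j'$;*

*(b) $\sum_iR_x(a_i,y)\ge s\|y-x\|^2/A$ for all $y\in X$;*

*(c) $\|\Gamma(x)\|\le As\delta$;*

*(d) $N(S(x,\rho))\le As\rho$ and $\mu(S(x,\rho))\le A\rho$ for all $\rho\ge\delta$.*

*Proof* Note that $s\ge A$. Replace $x_j$ by $x_{j'}$. The new configuration has at most $k-1$ distinct facilities, so Lemma 1(a) and (7) show that $f$ increases by at least $\sigma s/2$. Only points allocated to $j$ become more expensive, each by at most $\min\{d,\,2\sqrt d\,\|x_j-x_{j'}\|\}$. Hence at least $\sigma s/(2d)$ points are allocated to $j$, and

$$\|x_j-x_{j'}\|\ge\eta:=\sigma/(4\sqrt d).$$

This proves (a), and (b) follows from Lemma 2(b).

For (c), sum (3) over the demand points with $y=x-\delta\,\Gamma(x)/\|\Gamma(x)\|$. We obtain

$$\delta\|\Gamma(x)\|\le f(x)-f^*+\sum_iR_x(a_i,y)\preceq s\delta^2 .$$

For (d) we may assume $\rho\le\eta/(8d)$, since otherwise $\rho\succeq1$. Put $D=4\sqrt d\,\rho$, and let $y$ run through the $2n$ points obtained by changing one coordinate of $x$ by $\pm D$. When (3) is summed over these points, the linear terms cancel. Therefore

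$$\sum_y\sum_iB_x(a_i,y)\le\sum_y\sum_iR_x(a_i,y)+2n\,(f(x)-f^*)\preceq s\rho^2. \tag{8}$$

Let $a\in S(x,\rho)$ have nearest facility $x_j$ and second nearest facility $x_{j'}$, and put $w=a-x_{j'}$. Then $\|w\|\ge\eta/2\ge\sqrt d\,D$. Some signed coordinate vector $e$ satisfies $\langle w,e\rangle\ge\|w\|/\sqrt d$, and thus

$$\|w-De\|^2\le\|w\|^2-D\|w\|/\sqrt d\le(\|w\|-2\rho)^2 .$$

Moving $x_{j'}$ by $De$ therefore brings it within distance $\|a-x_j\|-\rho$ of $a$. As $\|a-x_j\|\ge\eta/4$, the corresponding $y$ satisfies $B_x(a,y)\succeq\rho$. Now (8) gives $N(S(x,\rho))\preceq s\rho$, and Lemma 1(b) gives the bound on $\mu$. $\square$

From now on we fix such an $A$ with $A\ge\max\{L^{c_0},L^2,100d\}$.

## 5 The number of critical boxes

Let $Z_\delta$ be the number of critical points in $\mathcal C_\delta$. The trivial bound $Z_\delta=O(\delta^{-n})$ grows as the boxes shrink. The next theorem gives a bound which decreases instead.

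**Theorem 5** *Under Assumption A, every level $\delta\ge1/s$ satisfies*

$$\mathbb EZ_\delta\preceq(s\delta)^{n/3}.$$

For $\delta>1/A$ the trivial bound suffices. For the rest of this section let $\delta\le1/A$, and put

$$\Lambda=A^{10},\qquad K=\Lambda^2(s\delta)^{2/3},\qquad r=\frac{\Lambda K^2}{s}=\Lambda^5(s\delta)^{1/3}\delta .$$

Note that $K\ge\Lambda^2$ and $Kr=\Lambda^7s\delta^2$.

We call $x\in\mathcal C_\delta$ ***regular*** if it satisfies Lemma 4(a) and the bound on $\mu$ in Lemma 4(d). Regularity does not depend on the sample, and on a typical sample every critical point is regular.

### 5.1 Resampling near the Voronoi boundaries

Fix a regular point $x$ and define

$$\pi(a)=\begin{cases}\dfrac{K}{s\max\{m_x(a),r\}}&\text{if }m_x(a)\le1/(2A),\\[2mm]0&\text{otherwise.}\end{cases}$$

Then $\pi\le1/(\Lambda K)\le1/\Lambda$. Divide the support of $\pi$ into the shell $m_x\le r$, numbered $l=0$, and the shells $2^{l-1}r<m_x\le2^lr$ for $l\ge1$. There are at most $2+\log_2s\le A/2$ shells. Shell $l$ has mass at most $A2^lr$, and $\pi\le2K/(s2^lr)$ on it. Summing over the shells gives

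$$s\,\mathbb E\pi\le A^2K,\qquad s\,\mathbb E\pi^2\le\frac{8AK^2}{sr}=\frac{8A}{\Lambda}. \tag{9}$$

Given the sample $\mathbf a=(a_1,\dots,a_s)$, put each index $i$ into a set $I$ independently with probability $\pi(a_i)$. Let $b_1,\dots,b_s$ be further independent points with distribution $\mu$. The ***modified sample*** $\mathbf a'$ consists of $b_i$ for $i\in I$ and $a_i$ for $i\notin I$.

**Lemma 6** *Every measurable set $\mathcal E$ of samples satisfies*

$$\Pr(\mathbf a'\in\mathcal E)\le e\Pr(\mathbf a\in\mathcal E)+e^{1-\log^2s}.$$

*Proof* The points $a_i'$ are independent and have density $1+\theta$ with respect to $\mu$, where $\theta=\mathbb E\pi-\pi$. We have $\mathbb E\theta=0$, $|\theta|\le1/\Lambda$ and $s\,\mathbb E\theta^2\le8A/\Lambda$.

Let $W=\prod_i(1+\theta(a_i'))$ be the likelihood ratio and $t=\lceil\log^2s\rceil$, so that $t+1\le A$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

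$$\mathbb EW^t=\Big(\int(1+\theta)^{t+1}d\mu\Big)^s\le\exp\big((t+1)^2s\,\mathbb E\theta^2\big)\le e .$$

Hence $\Pr(W>e)\le e^{1-t}$. Moreover $\Pr(\mathbf a'\in\mathcal E,\ W\le e)\le e\Pr(\mathbf a\in\mathcal E)$. $\square$

### 5.2 Recovering a critical point

We now define a short list of points which depends on a sample but not on $x$. Choose a set $X_0$ which has a point within distance $\Lambda^{-2}$ of every point of $X$. Choose a set $T$ which has a point within distance $K/\Lambda$ of every vector of norm at most $A^3K$. Both sets can be chosen with $\preceq1$ elements.

Let $f'$ be the objective of a sample $\mathbf a'$. For each pair $(x^0,\tau)\in X_0\times T$, minimize

$$f'(y)+\langle\tau,y\rangle\quad\text{over all }y\in\mathcal C_\delta\text{ with }\|y-x^0\|\le\Lambda^{-2}, \tag{10}$$

provided that such $y$ exist, and break ties by a fixed rule. Let $\mathcal D(\mathbf a')$ be the set of these minimizers. Then $|\mathcal D(\mathbf a')|\preceq1$.

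**Lemma 7** *Let $x$ be regular and let $\mathbf a'$ be the modified sample for $x$. Outside a negligible event, the following implication holds. If $\mathbf a$ is typical and $x$ is critical for $\mathbf a$, then*

$$\operatorname{dist}(x,\mathcal D(\mathbf a'))\le r .$$

*Proof* We omit the index $x$ from $G$, $R$ and $B$. Outside a negligible event, the following inequalities hold for all $y\in\mathcal C_\delta$ with $D=\|y-x\|\ge r$:

$$|I|\le3A^2K, \tag{11}$$

$$\sum_{i\in I}B(b_i,y)\le A^4KD^2+A^2D, \tag{12}$$

$$\sum_{i\in I}B(a_i,y)\ge\frac12\sum_{i=1}^s\pi(a_i)B(a_i,y)-A^2D. \tag{13}$$

All three follow from (1), (4) and a union bound over $y$. For (11) we use (9). For (12) we use (9), the independence of $I$ and the $b_i$, and

$$\mathbb EB(b_i,y)\le4\sqrt d\,D\,\mu(S(x,2D))\le8\sqrt d\,AD^2 .$$

For (13) we condition on $\mathbf a$.

If $i\in I$, then $m_x(a_i)\le1/(2A)$. The facilities are at least $1/A$ apart, so $a_i$ has distance at least $1/(4A)$ from each of them. Hence $R(a_i,y)\le2AD^2$, by (2) for $q=1$ and trivially for $q=2$. Thus

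$$\sum_{i\in I}R(a_i,y)\le A^4KD^2. \tag{14}$$

By (4) and (11), the vector

$$\tau^*=\sum_{i\in I}\big(G(a_i)-G(b_i)\big)$$

has norm at most $A^3K$. Choose $\tau\in T$ with $\|\tau-\tau^*\|\le K/\Lambda$ and $x^0\in X_0$ with $\|x-x^0\|\le\Lambda^{-2}$. Let $y$ be the minimizer in (10) for this pair. Then $D=\|y-x\|\le2\Lambda^{-2}$. We assume $D>r$ and derive a contradiction.

The point $x$ is feasible in (10). Applying (3) to the removed and the inserted points gives

$$\begin{aligned}0&\ge f'(y)-f'(x)+\langle\tau,y-x\rangle\\&=f(y)-f(x)+\langle\tau-\tau^*,y-x\rangle\\&\qquad+\sum_{i\in I}\big(B(a_i,y)-R(a_i,y)+R(b_i,y)-B(b_i,y)\big).\end{aligned}$$

We drop the nonnegative terms $R(b_i,y)$ and use (12) and (14). Since $D\le2\Lambda^{-2}$ and $K\ge\Lambda^2$, we obtain

$$f(y)-f(x)+\sum_{i\in I}B(a_i,y)\le\frac{KD}{\Lambda}+2A^4KD^2+A^2D\le\frac{2KD}{\Lambda}. \tag{15}$$

In particular $f(y)-f(x)\le2KD/\Lambda$. This is only possible if reallocation saves a substantial amount. Indeed, (3) and Lemma 4(b) and (c) give

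$$\sum_{i=1}^sB(a_i,y)\ge\frac{sD^2}{A}-As\delta D-\frac{2KD}{\Lambda}\ge\frac{sD^2}{2A},$$

where we used $D>r\ge\Lambda^5\delta$ and $sD>\Lambda K^2$.

Every point with $B(a_i,y)>0$ has $m_x(a_i)\le2D\le1/(2A)$, and therefore $\pi(a_i)\ge K/(2sD)$. So (13) yields

$$\sum_{i\in I}B(a_i,y)\ge\frac{KD}{8A}-A^2D .$$

Inserting this into (15) and using that $x$ is critical, we find

$$\frac{KD}{16A}\le f(x)-f(y)\le As\delta^2 .$$

This contradicts $KD>Kr=\Lambda^7s\delta^2$. $\square$

### 5.3 Counting

*Proof of Theorem 5* By Lemmas 7 and 6, every regular $x$ satisfies

$$\Pr(\mathbf a\text{ typical},\ x\text{ critical})\le e\Pr\big(\operatorname{dist}(x,\mathcal D(\mathbf a))\le r\big)+\text{a negligible probability}. \tag{16}$$

The right-hand side refers to the unmodified sample, so the list $\mathcal D(\mathbf a)$ is the same for all $x$. A ball of radius $r$ contains $O((r/\delta)^n)$ points of $\mathcal C_\delta$. Summing (16) over the $O(s^n)$ regular points and adding the contribution of samples which are not typical, we get

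$$\mathbb EZ_\delta\preceq(r/\delta)^n+1\preceq(s\delta)^{n/3}. \qquad\square$$

## 6 Number of iterations and running time

**Theorem 8** *Under Assumption A, there is a constant $c$ depending only on $k$ and $d$ such that the expected number of iterations is at most*

$$L^c\,s^{kd/4},$$

*and the expected number of allocations listed in Step (3) is at most $L^c$.*

*Proof* Samples which are not typical contribute $O(1)$ to both expectations, because both numbers are always polynomial in $s$. On typical samples every split box has a critical center by Lemma 3. Theorem 5 and the trivial bound give

$$\mathbb EZ_\delta\preceq\min\{\delta^{-n},(s\delta)^{n/3}\}\le(\delta^{-n})^{1/4}\big((s\delta)^{n/3}\big)^{3/4}=s^{n/4}.$$

Summing over the $O(\log s)$ levels proves the first claim.

The remaining boxes have $\delta<2/s$ and critical centers, so their expected number is $\preceq1$. In such a box with center $x$, only demand points in $S(x,\delta)$ can change their facility. By Lemma 4(d) their number $m$ is $\preceq1$. (If $\delta>1/A$, then already $s\preceq1$.)

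The allocation of these points is determined by the signs of $O(m)$ quadratic polynomials in $n$ variables. For fixed $n$, such a family has $O((m+1)^n)$ sign patterns on a box, and these can be enumerated in time polynomial in $m$, see Basu et al. (2006). This proves the second claim. $\square$

We count arithmetic operations and comparisons on real numbers, and square roots if $q=1$.

**Corollary 9** *Let Assumption A hold.*

*(a) For $q=2$, an exact optimal solution is found in expected time $\preceq s^{kd/4+1}$.*

*(b) For $q=1$ and $0<\varepsilon\le1/2$, a solution within absolute accuracy $\varepsilon$ is found in expected time $\preceq s^{kd/4+1}+s\log(1/\varepsilon)$.*

*In both cases the algorithm is deterministic, does not need to know $\mu$, and is correct for every sample.*

*Proof* An iteration takes time $O(s)$ plus logarithmic time for a priority queue. Step (3) takes time $\preceq s$ per box on typical samples, and polynomial time always. For $q=2$ the single-facility problems are solved by centroids. For $q=1$ they are convex problems in fixed dimension, which the ellipsoid method solves in time $O(s\log(s/\varepsilon))$. $\square$

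The polynomial dependence on $1/\sigma$ allows us to include, for example, all Gaussian mixtures.

**Corollary 10** *Let $\mu$ be a distribution on $\mathbb R^d$ with at least $k$ support points and $\mathbb E e^{\gamma\|a\|}<\infty$ for some $\gamma>0$. Then the $k$-means problem for $s$ independent samples can be solved exactly in expected time $\tilde O(s^{kd/4+1})$.*

*Proof* If some point lies outside $[-\log^2s,\log^2s]^d$, use the algorithm of Inaba et al. (1994). The probability of this event decreases faster than any power of $s$.

Conditionally on the complementary event, the points are independent samples from the truncated distribution. The truncations converge to $\mu$ in the quadratic Wasserstein distance, so their optimal costs for $k-1$ and $k$ facilities converge to those of $\mu$. After scaling to the unit cube we therefore have $1/\sigma=O(\log^4s)$, and Corollary 9 applies. $\square$

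## 7 Discussion of the exponent

We now show that each flat direction of the expected objective costs a factor $s^{1/4}$. In this section all constants may depend on $\mu$, and $s$ is large.

Let $X^*$ be the set of minimizers of $F$ on $\mathbb R^n$. Since $\sigma>0$, the facilities of a minimizer are distinct and each of them serves positive mass. It follows that $X^*$ is a compact subset of $X$.

**Theorem 11** *Let Assumption A hold. Suppose that $F$ is twice continuously differentiable near $X^*$ and that its Hessian has rank at least $n-\nu$ at every point of $X^*$. Then the expected number of iterations is $\tilde O(s^{\nu/4})$.*

*Proof* Near each minimizer, some $n-\nu$ components of $\nabla F$ and $\nu$ coordinates form a local diffeomorphism. By compactness, $X^*$ has a neighborhood $U$ with the following property. For all $y,z\in\mathbb R^n$ and $\rho,\eta>0$,

$$\#\{x\in\mathcal C_\delta\cap U:\ \|x-y\|\le\rho,\ \|\nabla F(x)-z\|\le\eta\}=O\big((1+\eta/\delta)^{n-\nu}(1+\rho/\delta)^\nu\big). \tag{17}$$

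It suffices to prove $\mathbb EZ_\delta\preceq s^{\nu/4}$ for $\delta\le1/A$. On typical samples, all critical points then lie in $U$ by Lemma 1(a). Taking expectations in (3) gives

$$F(y)\le F(x)+\langle\mathbb EG_x(a),y-x\rangle+o(\|y-x\|).$$

Hence $\mathbb E\,\Gamma(x)=s\nabla F(x)$ for $x\in U\cap X$.

First let $\delta\ge s^{-1/4}$. By Hoeffding's inequality, $\|\Gamma(x)-s\nabla F(x)\|\preceq\sqrt s$ for all $x\in\mathcal C_\delta\cap U$ outside a negligible event. Lemma 4(c) then gives $\|\nabla F(x)\|\preceq\delta$ for critical $x$. By (17), $\mathbb EZ_\delta\preceq\delta^{-\nu}\le s^{\nu/4}$.

Now let $\delta<s^{-1/4}$. In the proof of Lemma 7, the modification changes $\Gamma(x)$ by $-\tau^*$, and $\|\tau^*\|\le A^3K\le\Lambda^3s\delta$. So (16) remains true if the event on its right-hand side is strengthened by the condition

$$\|\Gamma(x)\|\le2\Lambda^3s\delta. \tag{18}$$

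Let $x,x'\in U$ be regular with $\|x-x'\|\le2r$. Outside $S(x,4r)$, which has mass at most $4Ar$, they induce the same allocation $j$. There $\|G_x(a)-G_{x'}(a)\|$ is at most $4r$ for $q=2$ and at most $4r/\|a-x_j\|$ for $q=1$. For $q=1$ we have $\mathbb E\|a-u\|^{-1}\preceq1$ for all $u$, because $d\ge2$. Thus $G_x(a)-G_{x'}(a)$ is bounded and has second moment $\preceq r$.

By Bernstein's inequality, outside a negligible event all such pairs satisfy

$$\big\|\Gamma(x)-\Gamma(x')-s\nabla F(x)+s\nabla F(x')\big\|\preceq\sqrt{sr}+1\preceq s\delta .$$

If both points satisfy (18), it follows that $\|\nabla F(x)-\nabla F(x')\|\preceq\delta$. By (17), each element of $\mathcal D(\mathbf a)$ is therefore within distance $r$ of $\preceq(r/\delta)^\nu$ regular points of $U$ satisfying (18). Summing the strengthened form of (16) gives $\mathbb EZ_\delta\preceq(s\delta)^{\nu/3}\le s^{\nu/4}$. $\square$

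The case $\nu=0$ is the Hessian condition in the central limit theorem of Pollard (1982). Under it, the $k$-means problem is solved exactly in expected time $\tilde O(s)$.

**Theorem 12** *Let Assumption A hold, and suppose that $X^*$ contains a $C^1$ submanifold of dimension $\nu\ge1$. Then, on every typical sample, the algorithm needs $\succeq s^{\nu/4}$ iterations.*

*Proof* Let $\Sigma$ be a closed $\nu$-dimensional disk embedded in this manifold, and let $Y$ be a box of diameter $\delta$ which meets $\Sigma$. Either $\Sigma\subset Y$, or $\Sigma$ meets the boundary of $Y$. In both cases there is a point $x\in\Sigma\cap Y$ with $\|x-c(Y)\|\succeq\delta$.

By (5) and Lemma 2(b), $f(x)-LB(Y)\succeq s\delta^2$. By Lemma 1(a), $f(x)-f^*\preceq\sqrt s$. Hence $LB(Y)<f^*$ whenever $\delta\ge L^cs^{-1/4}$ for a suitable $c$. The same holds for all ancestors of $Y$, so $Y$ is generated and split. At the last such level, $\succeq\delta^{-\nu}\succeq s^{\nu/4}$ boxes meet $\Sigma$. $\square$

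*Example 1* Let $d\ge2$ and let $\mu$ be uniform on the ball inscribed in the unit cube. Some facility of a minimizer differs from the center of the ball, so the orbit of the minimizer under rotations has dimension at least $d-1$. Both problems therefore need $\succeq s^{(d-1)/4}$ iterations.

The next example shows that, for $k$-means with $d\ge2$, the exponent in Theorem 8 is optimal for this algorithm up to an absolute constant factor.

*Example 2* Let $q=2$ and $d\ge2$. Up to scaling, let $\mu$ be uniform on $t=\lfloor k/2\rfloor$ unit spheres which are far apart. At a minimizer, each sphere is served by its own nonempty group of facilities, and the groups can be rotated independently.

Measured from the center of its sphere, a group $x_1,\dots,x_m$ has mean cost $1-H$, where

$$H=\mathbb E\max_j\big(2\langle a,x_j\rangle-\|x_j\|^2\big).$$

For a unit vector $e$ we have $\mathbb E\langle a,e\rangle^2=1/d$ and $\mathbb E\langle a,e\rangle^4\le3/d^2$. This gives three facts.

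- If $m=1$, then $H\le0$.
- For every $m$ we have $H\le\sqrt{3m}/d$, since $2\langle a,x_j\rangle-\|x_j\|^2\le\langle a,e_j\rangle^2$ for a unit vector $e_j$ parallel to $x_j$.
- Two antipodal facilities achieve $H=(\mathbb E|\langle a,e\rangle|)^2\ge1/(3d)$, by Hölder's inequality.

Let $k'$ be the number of groups with at least two facilities. Comparing the minimizer with two facilities per sphere and using the Cauchy–Schwarz inequality, we get $t/(3d)\le\sqrt{3kk'}/d$. Hence $k'\ge k/243$. Each of these groups has an orbit of dimension at least $d-1$, so Theorem 12 applies with $\nu\ge k(d-1)/243$.

## 8 Conclusions

We have analyzed the big cube small cube method with the d.c. bounding operation for independent and identically distributed demand points. Under Assumption A, its expected number of iterations for the $k$-means and the multisource Weber problem is $\tilde O(s^{kd/4})$, compared with the worst-case bound $O(s^{kd})$. The bound is largest for boxes of diameter about $s^{-1/4}$, where the error of the lower bound equals the sampling error. Below this scale the sample itself separates the candidates.

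Several restrictions remain. The powers of the logarithm are large, and we have not tried to reduce them. The proof uses that all kinks caused by reallocation are concave, and we have treated unit weights only, so the Weber problem with negative weights is not covered. Finally, the exact exponent for the worst distribution is open. For $k$-means with $d\ge2$ we have only located it between $\max\{(d-1)/4,\ k(d-1)/972\}$ and $kd/4$.
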